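# A Short Proof of Stability and Fast Convergence for Fluid Load Balancing with Workload-Dependent Service Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Large service systems route jobs, without central coordination, to servers whose speed depends on their workload. Zhang et al. (2024) proposed the Greatest Marginal Service Rate (GMSR) policy for such systems and analyzed its fluid model on an arbitrary bipartite graph. Their service rates are bounded, differentiable, strictly increasing, strictly concave, and zero at zero workload. They showed that, if demand is feasible, every trajectory converges to the optimal workloads, and a $\delta$-suboptimal state becomes $\epsilon$-suboptimal in time $\mathcal O(\delta+\log(1/\epsilon))$. Their proof follows groups of tied servers as they merge and split.

We give a self-contained proof of about one page under the same assumptions. A comparison at a single router shows that the $\ell_1$ distance between two trajectories never increases, and the distance to the optimum then satisfies one scalar differential inequality. The constant in the resulting time bound is explicit and independent of the initial state. The same comparison recovers the fluid guarantees for overloaded systems.

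## 1 Introduction

A server that runs AI inference processes many requests at once. Its throughput grows with the number of requests it holds, but with diminishing returns, because the requests compete for memory and computation. A global service has many such servers and many routers. The routers would like to minimize average latency without consulting one another.

Zhang et al. (2024) model this situation by a bipartite graph of frontends (routers) and backends (servers). Backend $b$ serves at a concave rate $\mu_b(N_b)$ when its workload is $N_b$. Under their GMSR policy, each frontend sends its jobs to a neighbor with the largest derivative $\mu_b'(N_b)$. Their main result, stated as their Theorems 2 and 3, is that in the fluid model this rule converges quickly to the workloads a central planner would choose.

The policy takes one sentence to describe, but its published analysis is long. The dynamics are discontinuous wherever a frontend's best backends are tied, and the pattern of ties changes over time. We show that the result can be proved without tracking that pattern.

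### 1.1 Contributions

Our contribution is a simpler proof. Its Lyapunov function is $\|N-N^*\|_1$, the $\ell_1$ distance to the optimal workloads.

**Main results.** All results concern the fluid model, with service rates that are bounded, differentiable, strictly increasing, strictly concave, and zero at zero workload.

- *Global stability.* If demand is feasible, then along every trajectory $\|N(t)-N^*\|_1$ is non-increasing and tends to zero (Theorem 1).
- *Convergence rate.* If demand is feasible and the initial total workload differs from the optimum by $\delta>\epsilon>0$, then $\|N(t)-N^*\|_1\le\epsilon$ for all $t\ge C(\delta+\log(1/\epsilon))$ (Theorem 2). Zhang et al. bound the error in the total workload and allow their constants to depend on the initial state. Our bound holds for the whole workload vector, and $C$ depends only on the system.
- *Overloaded systems.* Without feasibility, the service rates still converge. The limit maximizes throughput, then the set of stable backends, and then minimizes the workload of those backends (Theorem 3). This recovers Propositions 5–7 of Zhang et al.

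Zhang et al. also derive the fluid model as a limit of stochastic systems. We neither use nor reprove that result.

**Main challenges and our techniques.** The original Lyapunov function is the total flow imbalance $\|\dot N\|_1$. It depends on the routing and can jump when ties change. To control it, Zhang et al. group tied backends into *tiers* and order the tiers in an acyclic graph. They then treat constant tiers, splitting tiers, and reconfiguring tiers separately. Their rate also needs a capacity slack lemma, an invariant set, a second Lyapunov function for reaching that set, and a convexity argument that converts flow imbalance into workload error.

We compare two states instead. Let $S$ be the set of backends that hold more work in the first state than in the second. A frontend that sends anything into $S$ in the first state must send everything into $S$ in the second. Routing therefore cannot push two trajectories apart in $\ell_1$, while service pulls them together. Taking one trajectory to be the optimum, $V=\|N-N^*\|_1$ satisfies
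$$\dot V\le-\kappa\min\{V,1\}$$
for a constant $\kappa>0$. This inequality gives both the linear and the exponential phase of convergence. Since $V$ is itself the error, there is no conversion step. The proof uses none of the constructions above, and its only outside ingredients are compactness and one-variable calculus.

### 1.2 Organization of the Paper

Section 2 discusses earlier work. Sections 3 and 4 define the benchmark and the dynamics. Section 5 derives stability and the rate from four short lemmas, Section 6 treats overload, and Section 7 concludes. The lemmas are proved in Appendix A and the overload theorem in Appendix B.

## 2 Literature Review

The proof connects recent work on GMSR with two older lines of research.

**Workload-dependent service rates.** The model, the policy, and the results reproved here are due to Zhang et al. (2024). Our Lemma 1 is the necessity half of their optimality condition. Their paper also contains a precursor of our argument. In the proof of their Proposition 4, the function $\sum_b(N_b-\tilde N_b)^+$ bounds the time to reach an invariant set, where $\tilde N$ is a state at which all marginal rates are equal. We observe that the reference state need not have equal marginal rates, and that the comparison works from both sides. It can therefore be made directly against $N^*$.

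Two later papers add network delays. Balseiro et al. (2025) prove local stability of a gradient-descent policy. Balseiro et al. (2026) give global guarantees under delay, using a Lyapunov function that controls routing and workloads jointly. Their framework includes an extension of GMSR. Its standing assumptions include a growth condition on costs (their Assumption 3), which for GMSR requires $\mu_b'(n)/\mu_b'(n+H)\to1$ as $n\to\infty$ for each fixed $H$. This excludes, for example, $\mu_b(n)=1-e^{-n}$. We need no such condition, but we do not treat delays. Our comparison with that paper is limited to its model and hypotheses.

**Load balancing.** The closest classical work is Alanyali and Hajek (1997), who study least load routing on a bipartite network with linear departure rates. They use monotonicity of the fluid equations to obtain uniqueness of trajectories and convergence to the balanced load. Our Lemma 2 is a comparison of the same kind, with the load replaced by a backend-specific index.

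**Monotone systems and $\ell_1$ contraction.** Crandall and Tartar (1980) showed that a mass-preserving map preserves order exactly when it is nonexpansive in $L^1$. Como et al. (2015) use an $\ell_1$ contraction principle to establish stability and describe overload in flow networks with monotone distributed routing; see also Como (2017). The idea of using $\ell_1$ distance belongs to this literature. Those network results concern differential equations, whereas GMSR gives a discontinuous, set-valued system. We show directly that GMSR has the contraction property under every tie-breaking rule.

## 3 Problem Formulation

Let $(\mathcal F,\mathcal B,\mathcal E)$ be a finite bipartite graph. Frontend $f\in\mathcal F$ has a nonempty set of neighbors $\mathcal B(f)\subseteq\mathcal B$ and an arrival rate $\lambda_f>0$. Frontends with no arrivals can be deleted.

A *routing* $x$ assigns to each frontend $f$ a probability vector $x_f=(x_{f,b})_{b\in\mathcal B}$ supported on $\mathcal B(f)$. The resulting *inflow* to backend $b$ is
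$$w_b(x)=\sum_{f\in\mathcal F}\lambda_fx_{f,b}.$$
The benchmark is the least total workload at which every backend serves exactly its inflow:
$$\mathsf{OPT}=\min\Big\{\sum_{b\in\mathcal B}N_b\;:\;N\in\mathbb R_+^{\mathcal B},\ x\text{ a routing},\ w_b(x)=\mu_b(N_b)\text{ for all }b\Big\}.\tag{1}$$
By Little's law, this objective is proportional to average latency. We make the same two assumptions as Zhang et al. (2024).

**Assumption 1.** Each $\mu_b:[0,\infty)\to[0,\infty)$ is bounded, differentiable, strictly increasing, and strictly concave, and $\mu_b(0)=0$.

It follows that $\mu_b'$ is positive and strictly decreasing. Also, $\mu_b$ is a bijection onto $[0,\mu_b(\infty))$, where $\mu_b(\infty)=\sup_n\mu_b(n)$.

**Assumption 2.** Problem (1) has a feasible point.

## 4 The GMSR Policy and System Dynamics

At workloads $N$, GMSR may use any routing $x$ such that
$$x_{f,b}>0\quad\Longrightarrow\quad\mu_b'(N_b)\ge\mu_j'(N_j)\ \text{ for all }j\in\mathcal B(f).\tag{2}$$
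Let $X(N)$ be the set of these routings. A *solution* is a locally absolutely continuous path $N:[0,\infty)\to\mathbb R_+^{\mathcal B}$ such that, for almost every $t$, some $x\in X(N(t))$ satisfies
$$\dot N_b(t)=w_b(x)-\mu_b(N_b(t))\qquad\text{for all }b\in\mathcal B.\tag{3}$$
This is the differential inclusion of Zhang et al. (2024). We require no regularity of $x$ as a function of time.

The optimum is a rest point of these dynamics, because a frontend that violated (2) could lower the objective by moving a little flow.

**Lemma 1.** *Under Assumptions 1 and 2, problem (1) has an optimal solution, and every optimal $(N^*,x^*)$ satisfies $x^*\in X(N^*)$. Hence the constant path $N^*$ is a solution of (3).*

## 5 Stability and Convergence Rate Analyses

Fix an optimal workload vector $N^*$ and define
$$\kappa=\min_{b\in\mathcal B}\big\{\mu_b(N_b^*+1)-\mu_b(N_b^*)\big\}>0.$$
The next two statements contain Theorems 2 and 3 of Zhang et al. (2024).

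**Theorem 1 (Stability).** *Under Assumptions 1 and 2, along every solution of (3) from every initial state, $\|N(t)-N^*\|_1$ is non-increasing and tends to zero. In particular, $N^*$ is the only equilibrium and the only optimal workload vector.*

**Theorem 2 (Convergence Rate).** *Under Assumptions 1 and 2, let $N(\cdot)$ be a solution with $\big|\sum_bN_b(0)-\mathsf{OPT}\big|=\delta$, and let $0<\epsilon<\delta$. Then*
$$\Big|\sum_bN_b(t)-\mathsf{OPT}\Big|\le\|N(t)-N^*\|_1\le\epsilon\qquad\text{for all }t\ge T:=\frac{\delta+2\,\mathsf{OPT}+\log(1/\epsilon)}{\kappa}.$$
*Moreover, $T\le C\,(\delta+\log(1/\epsilon))$ with $C=(1+2\,\mathsf{OPT})/\kappa$.*

### 5.1 Preliminaries

We need one fact about the routing rule. The backends that are more loaded in one state than in another receive, as a group, no more inflow in that state.

**Lemma 2 (Routing Comparison).** *Under Assumption 1, let $x\in X(N)$, $y\in X(M)$, and $S=\{b:N_b>M_b\}$. Then*
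$$\sum_{b\in S}w_b(x)\le\sum_{b\in S}w_b(y).$$

### 5.2 Stability Analysis

The backends in $S$ also serve faster at $N$ than at $M$, so their total excess workload shrinks. The same holds with the two states exchanged.

**Lemma 3 (Contraction).** *Under Assumption 1, any two solutions $N(\cdot)$ and $M(\cdot)$ satisfy, for almost every $t$,*
$$\frac{d}{dt}\|N(t)-M(t)\|_1\le-\sum_{b\in\mathcal B}\big|\mu_b(N_b(t))-\mu_b(M_b(t))\big|.$$

### 5.3 Convergence Rate

Two scalar estimates turn this into a rate.

**Lemma 4.** *Let Assumption 1 hold and let $\gamma>0$.*

*(a) Let $S\subseteq\mathcal B$. Suppose that for each $b\in S$ we have $N_b,M_b\in[0,\infty)$ and $\mu_b(M_b+1)-\mu_b(M_b)\ge\gamma$. Then*
$$\sum_{b\in S}|\mu_b(N_b)-\mu_b(M_b)|\ge\gamma\min\Big\{\sum_{b\in S}|N_b-M_b|,\,1\Big\}.$$

*(b) If $V:[0,\infty)\to[0,\infty)$ is locally absolutely continuous and $\dot V\le-\gamma\min\{V,1\}$ almost everywhere, then $V(t)\le e^{V(0)-\gamma t}$ for all $t\ge0$.*

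### 5.4 Putting Things Together

*Proof of Theorems 1 and 2.* Let $V(t)=\|N(t)-N^*\|_1$. By Lemma 1 we may take $M(t)\equiv N^*$ in Lemma 3. Lemma 4(a) then gives $\dot V\le-\kappa\min\{V,1\}$ almost everywhere. So $V$ is non-increasing, and by Lemma 4(b),
$$V(t)\le e^{V(0)-\kappa t}.\tag{4}$$
Any equilibrium or optimal workload vector is a constant solution, so by (4) it equals $N^*$. This proves Theorem 1.

Workloads are nonnegative, so $V(0)\le\sum_bN_b(0)+\mathsf{OPT}\le\delta+2\,\mathsf{OPT}$. By (4), $V(t)\le\epsilon$ for $t\ge T$. Finally, $\delta+\log(1/\epsilon)>\epsilon-\log\epsilon\ge1$, which gives $T\le C(\delta+\log(1/\epsilon))$. This proves Theorem 2. ∎

**Remark 1.** Lemma 3 shows that two solutions with the same initial state coincide, however ties are broken. It also explains why the original Lyapunov function is monotone. Apply the lemma to $N(\cdot+h)$ and $N(\cdot)$, divide the distance by $h$, and let $h\downarrow0$. This gives $\|\dot N(t)\|_1\le\|\dot N(s)\|_1$ whenever $s<t$ are points of differentiability, which is the monotonicity that Zhang et al. obtain from tiers.

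## 6 Overloaded System

We now drop Assumption 2. Following Zhang et al. (2024), the benchmark becomes the maximum throughput
$$\max\Big\{\sum_{b\in\mathcal B}L_b\;:\;x\text{ a routing},\ L_b\le w_b(x)\text{ and }L_b\le\mu_b(\infty)\text{ for all }b\Big\}.\tag{5}$$
For service rates $L$, let $B(L)=\{b:L_b<\mu_b(\infty)\}$ be the set of stable backends.

**Theorem 3 (Overload).** *Under Assumption 1, there is a vector $M\in[0,\infty]^{\mathcal B}$ such that every solution of (3) satisfies $N_b(t)\to M_b$ for all $b$. The limiting service rates $L_b^*=\mu_b(M_b)$ have the following properties.*

1. *$L^*$ is optimal for (5).*
2. *Every optimal $L$ satisfies $B(L)\subseteq B(L^*)$.*
3. *Every optimal $L$ with $B(L)=B(L^*)$ satisfies $\sum_{b\in B(L^*)}\mu_b^{-1}(L_b^*)\le\sum_{b\in B(L)}\mu_b^{-1}(L_b)$.*

The proof, in Appendix B, constructs $M$ from a potential of the type introduced by Beckmann et al. (1956). It then uses Lemma 2 to compare a trajectory with $M$ from above and with finite truncations of $M$ from below.

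## 7 Conclusions

The GMSR fluid dynamics never increase $\ell_1$ distances. Stability, the convergence rate, and convergence under overload all follow from the routing comparison behind this fact. Lemmas 2 and 3 use only that service rates increase with workload and that frontends rank backends by a common, strictly decreasing index of each backend's workload. They therefore apply to other index policies as well. The comparison does use current workloads, and we have not extended it to delayed feedback.

## Appendix A: Stability and Convergence Rate

### A.1 Proof of Lemma 1

The feasible set of (1) is nonempty and closed, and the objective has bounded sublevel sets on it. So an optimum $(N^*,x^*)$ exists.

Suppose $x^*_{f,b}>0$ and $\mu_j'(N_j^*)>\mu_b'(N_b^*)$ for some $j\in\mathcal B(f)$. Move a small amount $\eta>0$ of the flow of $f$ from $b$ to $j$. Since $w_b(x^*)>0$ and $w_j(x^*)<\mu_j(\infty)$, the workloads $\mu_b^{-1}(w_b(x^*)-\eta)$ and $\mu_j^{-1}(w_j(x^*)+\eta)$ are defined, and they restore feasibility. The objective changes by
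$$\eta\Big(\frac1{\mu_j'(N_j^*)}-\frac1{\mu_b'(N_b^*)}\Big)+o(\eta),$$
which is negative for small $\eta$. This contradicts optimality, so $x^*\in X(N^*)$. Since $w_b(x^*)=\mu_b(N_b^*)$ for all $b$, the constant path satisfies (3). ∎

### A.2 Proof of Lemma 2

It suffices to show that $\sum_{b\in S}x_{f,b}\le\sum_{b\in S}y_{f,b}$ for each frontend $f$. This is clear if the left side is zero. Otherwise, choose $b\in S$ with $x_{f,b}>0$. For every $j\in\mathcal B(f)\setminus S$,
$$\mu_b'(M_b)>\mu_b'(N_b)\ge\mu_j'(N_j)\ge\mu_j'(M_j).$$
The three inequalities use, in order, $M_b<N_b$, rule (2) for $x$, and $N_j\le M_j$. Rule (2) for $y$ now forces $y_{f,j}=0$ for all such $j$. So the right side equals $1$. ∎

### A.3 Proof of Lemma 3

If $u$ is locally absolutely continuous, then so is $u^+=\max\{u,0\}$, and
$$\tfrac{d}{dt}u^+=\dot u\,\mathbf 1\{u>0\}\quad\text{almost everywhere}.\tag{6}$$
Indeed, take $t>0$ at which both derivatives exist. The identity is clear if $u(t)\ne0$. If $u(t)=0$, then $u^+$ has a minimum at $t$, so its derivative is zero.

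For almost every $t$, let $x$ and $y$ be routings that realize (3) for $N$ and $M$, and let $S=\{b:N_b(t)>M_b(t)\}$. By (6) and Lemma 2,
$$\begin{aligned}
\frac d{dt}\sum_{b\in\mathcal B}(N_b-M_b)^+&=\sum_{b\in S}\big(w_b(x)-w_b(y)\big)-\sum_{b\in S}\big(\mu_b(N_b)-\mu_b(M_b)\big)\\
&\le-\sum_{b\in\mathcal B}\big(\mu_b(N_b)-\mu_b(M_b)\big)^+,
\end{aligned}$$
where we also used that each $\mu_b$ is increasing. Add the same inequality with $N$ and $M$ exchanged. ∎

### A.4 Proof of Lemma 4

(a) For each $b\in S$ we have
$$|\mu_b(N_b)-\mu_b(M_b)|\ge\gamma\min\{|N_b-M_b|,1\}.$$
If $N_b\ge M_b+1$, this follows from monotonicity. If $N_b<M_b+1$ and $N_b\ne M_b$, concavity makes the chord between $M_b$ and $N_b$ at least as steep as the chord between $M_b$ and $M_b+1$, whose slope is at least $\gamma$. Now sum over $S$ and use $\sum_b\min\{a_b,1\}\ge\min\{\sum_ba_b,1\}$ for $a_b\ge0$.

(b) Since $1-e^{-V}\le\min\{V,1\}$, almost everywhere
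$$\frac d{dt}\Big[e^{\gamma t}\big(e^{V}-1\big)\Big]=e^{\gamma t+V}\Big[\dot V+\gamma\big(1-e^{-V}\big)\Big]\le0.$$
Hence $V(t)\le e^{V(t)}-1\le e^{-\gamma t}\big(e^{V(0)}-1\big)\le e^{V(0)-\gamma t}$. ∎

## Appendix B: Proof for the Overloaded System

We prove Theorem 3. Set $\mu_b'(\infty)=0$, and set $\mu_b^{-1}(u)=\infty$ for $u\ge\mu_b(\infty)$. A differentiable concave function has a continuous derivative, and boundedness gives $\mu_b'(n)\to0$ as $n\to\infty$. So $\mu_b'$ is continuous and strictly decreasing on $[0,\infty]$. In particular, rule (2), Lemma 2, and its proof apply unchanged to vectors in $[0,\infty]^{\mathcal B}$.

**Part 1: The limit.** The function $g_b=\mu_b'\circ\mu_b^{-1}$ is continuous on $[0,\infty)$. Let $y$ maximize
$$\Phi(x)=\sum_{b\in\mathcal B}\int_0^{w_b(x)}g_b(u)\,du$$
over the compact set of routings. Define $M_b=\mu_b^{-1}(w_b(y))$ and $\tilde{\mathcal B}=\{b:M_b<\infty\}$.

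If $y_{f,b}>0$ and $j\in\mathcal B(f)$, then moving flow of $f$ from $b$ to $j$ changes $\Phi$ at rate $\mu_j'(M_j)-\mu_b'(M_b)$. This rate cannot be positive. Together with the definition of $M$, this gives
$$y\in X(M),\qquad w_b(y)\ge\mu_b(M_b)\text{ for all }b,\text{ with equality for }b\in\tilde{\mathcal B}.\tag{7}$$

**Part 2: Convergence.** Let $N(\cdot)$ be a solution, with routing $x$ at time $t$.

For the upper bound, let $U=\sum_{b\in\tilde{\mathcal B}}(N_b-M_b)^+$ and $S=\{b:N_b>M_b\}\subseteq\tilde{\mathcal B}$. By (6), Lemma 2, (7), and Lemma 4(a), almost everywhere
$$\dot U=\sum_{b\in S}\big(w_b(x)-\mu_b(N_b)\big)\le\sum_{b\in S}\big(\mu_b(M_b)-\mu_b(N_b)\big)\le-\gamma\min\{U,1\},$$
where $\gamma>0$ is any lower bound on $\mu_b(M_b+1)-\mu_b(M_b)$ over $b\in\tilde{\mathcal B}$. By Lemma 4(b), $U\to0$. Thus $\limsup_tN_b(t)\le M_b$ for every $b$.

For the lower bound, fix $0<\theta<\min_b\mu_b'(0)$. Define a finite vector $M^\theta\le M$ by
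$$\mu_b'(M_b^\theta)=\max\{\mu_b'(M_b),\theta\}.$$
Taking the maximum with $\theta$ preserves the inequalities in (2), so $y\in X(M^\theta)$. Also $w_b(y)\ge\mu_b(M_b^\theta)$ by (7).

Let $W=\sum_b(M_b^\theta-N_b)^+$, and now let $S=\{b:M_b^\theta>N_b\}$. Lemma 2 gives $\sum_{b\in S}w_b(y)\le\sum_{b\in S}w_b(x)$. Hence, almost everywhere,
$$\dot W=\sum_{b\in S}\big(\mu_b(N_b)-w_b(x)\big)\le\sum_{b\in S}\big(\mu_b(N_b)-\mu_b(M_b^\theta)\big)\le-\gamma_\theta\min\{W,1\},$$
where $\gamma_\theta=\min_b\{\mu_b(M_b^\theta+1)-\mu_b(M_b^\theta)\}>0$. So $W\to0$, and $\liminf_tN_b(t)\ge M_b^\theta$. Since $M_b^\theta\to M_b$ as $\theta\downarrow0$, we conclude that $N_b(t)\to M_b$.

**Part 3: Optimality.** By (7), $(L^*,y)$ is feasible for (5), and $B(L^*)=\tilde{\mathcal B}$. Let $\tilde{\mathcal F}$ be the set of frontends with a neighbor in $\tilde{\mathcal B}$. At $M$, marginal rates are positive on $\tilde{\mathcal B}$ and zero elsewhere, so $y$ sends all the flow of $\tilde{\mathcal F}$ into $\tilde{\mathcal B}$. Every feasible $(L,x)$ therefore satisfies
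$$\sum_{b\in\tilde{\mathcal B}}L_b\le\sum_{b\in\tilde{\mathcal B}}w_b(x)\le\sum_{f\in\tilde{\mathcal F}}\lambda_f=\sum_{b\in\tilde{\mathcal B}}L_b^*,\qquad L_b\le\mu_b(\infty)=L_b^*\ \text{ for }b\notin\tilde{\mathcal B}.\tag{8}$$
Summing proves property 1.

If $(L,x)$ is optimal, every inequality in (8) is tight. In particular $L_b=\mu_b(\infty)$ outside $\tilde{\mathcal B}$, which is property 2.

Tightness also shows that $L_b=w_b(x)$ on $\tilde{\mathcal B}$, and that $x_f$ is supported on $\tilde{\mathcal B}$ for each $f\in\tilde{\mathcal F}$. Suppose $B(L)=\tilde{\mathcal B}$. The tangent inequality for the convex function $\mu_b^{-1}$ at $L_b^*=w_b(y)$ gives
$$\sum_{b\in\tilde{\mathcal B}}\big(\mu_b^{-1}(L_b)-\mu_b^{-1}(L_b^*)\big)\ge\sum_{b\in\tilde{\mathcal B}}\frac{w_b(x)-w_b(y)}{\mu_b'(M_b)}=\sum_{f\in\tilde{\mathcal F}}\lambda_f\sum_{b\in\tilde{\mathcal B}}\frac{x_{f,b}-y_{f,b}}{\mu_b'(M_b)}\ge0.$$
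The last step holds because $x_f$ and $y_f$ are probability vectors on $\mathcal B(f)\cap\tilde{\mathcal B}$, and $y_f$ is supported on the minimizers of $1/\mu_b'(M_b)$ in that set. This proves property 3. ∎
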